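# The Optimal Outside Observer in Regular Paradigms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster who claims to know the law of a process can be screened by comparing his forecast with that of a Bayesian outside observer. Pomatto showed that a suitable prior for the observer makes this test least manipulable. We ask what that prior is.

We fix a Type-I error $\varepsilon\in(0,1)$ and study regular $d$-dimensional paradigms, such as the i.i.d. laws on a finite set and the Markov chains with a given initial state. As the number $n$ of observations grows, the passing probability that an uninformed forecaster can guarantee under the best test is asymptotic to a constant times $n^{-d/2}$. Optimal priors converge weakly to the Jeffreys prior. Nevertheless, the test built on the Jeffreys prior, or on any prior with a continuous positive density, is asymptotically optimal if and only if $d=1$. For $d\ge2$ it loses a constant factor, and this factor tends to $1/\varepsilon$ as $d\to\infty$.

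## 1 Introduction

Suppose that a process is known to follow some law in a set $\Lambda$, called the *paradigm*, and that a forecaster claims to know which. A test of this claim should pass a true expert with high probability. It should also be hard to manipulate: a forecaster who knows nothing, and draws his report at random, should be unable to guarantee a good chance of passing.

Pomatto (2017) proves that a least manipulable test can always be found among likelihood-ratio tests. The tester invents an outside observer with a prior over $\Lambda$ and passes the forecaster if he predicted the data well enough relative to the observer. The prior is defined implicitly, as the solution of a nonlinear minimization problem, and the resulting criterion is interpreted as a comparison with an uninformative Bayesian.

In smooth parametric models there is a standard candidate for an uninformative prior, that of Jeffreys. It is therefore natural to ask whether the optimal observer is, in large samples, the Jeffreys observer. This paper answers the question for *regular* paradigms. These are finite-dimensional families that are locally Gaussian and have a negligible boundary. They include the i.i.d. laws and the Markov laws with a given initial state. Throughout, the Type-I error $\varepsilon$ is held fixed and the number $n$ of observations grows.

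The answer depends on the scale at which one looks. At any fixed scale, optimal priors do approach the Jeffreys prior. But the quality of the test is decided by how the prior arranges its mass at the scale $n^{-1/2}$, and there the dimension $d$ of the paradigm matters.

If $d=1$, as for a coin of unknown bias, spreading the mass evenly is best. Every prior with a continuous positive density then gives an asymptotically optimal test. If $d\ge2$, as for a die with three faces, no such prior does. The tester does strictly better with an observer whose prior has fine ripples, and the predictions of an optimal observer stay bounded away from those of the Jeffreys observer.

The gain can be large. We determine its limit in high dimension, which is exactly a factor $1/\varepsilon$. With a Type-I error of five percent, the best test is then about twenty times less manipulable than the test based on any smooth prior. The limit is achieved by an observer who believes that the truth lies in a sparse, randomly generated list.

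### 1.1 Related Literature

Foster and Vohra (1998) and Sandroni (2003) show that finite tests which pass the truth under every law can be manipulated. Olszewski and Sandroni (2009) and Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010) restore testability by restricting the paradigm. Stewart (2011) studies likelihood-ratio tests for a tester with a given prior, and Sandroni and Shmaya (2014) test exchangeable theories. The concern of these papers is whether screening is possible. We start from the optimality theorem of Pomatto (2017), published in revised form as Pomatto (2021). To our knowledge, neither the value of his optimal test nor its prior has been determined asymptotically for any smooth family.

Under logarithmic loss the Jeffreys prior is asymptotically least favorable in every dimension (Bernardo, 1979; Clarke and Barron, 1994; Xie and Barron, 1997). The exact optimizers of that problem can be discrete (Mattingly, Transtrum, Abbott and Machta, 2018), but smooth priors attain its value in the limit. Our weak convergence result parallels this theory. The strict loss from smoothness for $d\ge 2$ is a departure from it.

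A test of forecasters is also a confidence set. Pratt (1961), Evans, Hansen and Stark (2005) and Schafer and Stark (2009) obtain confidence sets of small expected measure by inverting likelihood-ratio tests. In the minimax version of that problem the measure is fixed and the true parameter makes the expected measure large. Here the forecaster chooses the measure, and he evaluates it at the parameter that makes the expected measure small.

The proofs borrow several tools. Local asymptotic normality is due to Le Cam (see van der Vaart, 1998). The Neyman-Pearson function is used as a capacity bound by Polyanskiy, Poor and Verdú (2010), and our sparse priors are random constellations in the spirit of Poltyrev (1994). The ripple is the classical example showing that a function is not determined by its integrals over balls of one radius (see Zalcman, 1980). The boundary estimate uses the sum of Shtarkov (1987) and the counting of Markov types in Whittle (1955) and Jacquet and Szpankowski (2004).

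## 2 Basic Definitions

Outcomes lie in a finite set $X$ and paths in $\Omega=X^\infty$. We write $\omega^n$ for the history of length $n$ along $\omega$, and $\mathcal F_n$ for the algebra that these histories generate. A *law* is an element of $\Delta(\Omega)$, which carries the weak* topology. Let $\|P-Q\|_n=\max_{E\in\mathcal F_n}|P(E)-Q(E)|$. The total mass of a measure $\mu$ is $|\mu|$.

Paradigms have the form $\Lambda=\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is compact and $\theta\mapsto P_\theta$ is continuous. For a finite measure $\mu$ on $\Theta$, let $Q_\mu=\int P_\theta\,d\mu(\theta)$. We fix $\alpha=1-\varepsilon\in(0,1)$.

### 2.1 Tests and Manipulability

A *test* is a measurable map $T:\Omega\times\Delta(\Omega)\to[0,1]$, where $T(\omega,P)$ is the probability that the report $P$ passes on the path $\omega$. Let $\mathcal T_n$ be the class of tests such that $T(\cdot,P)$ is always $\mathcal F_n$-measurable and $E_P[T(\cdot,P)]\ge\alpha$ for all $P\in\Lambda$. A *strategy* is a distribution $\zeta$ over reports.

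**Definition 1** *The* manipulability *of a test, and the* value *of the paradigm at time $n$, are*
$$m(T)=\sup_\zeta\inf_{P\in\Lambda}E_{P\otimes\zeta}[T]\qquad\text{and}\qquad V_n=\inf_{T\in\mathcal T_n}m(T).$$

For a probability $P$ and a measure $Q$ on the same space, let
$$\beta(P,Q)=\inf\Big\{\int\phi\,dQ:\ 0\le\phi\le1,\ \int\phi\,dP\ge\alpha\Big\}.$$
This is increasing and positively homogeneous in $Q$. We write $\beta_n$ when both measures are restricted to $\mathcal F_n$, and set
$$f_n(\mu)=\sup_{\theta\in\Theta}\beta_n(P_\theta,Q_\mu).$$

Given a prior $\mu$, let $T_{\mu,n}\in\mathcal T_n$ be the Neyman-Pearson test against the observer $Q_\mu$. It rejects reports outside $\Lambda$. It accepts $P\in\Lambda$ if $Q_\mu(\omega^n)<\lambda P(\omega^n)$ and rejects it if the reverse strict inequality holds. The threshold $\lambda$, which depends on $P$, and the randomization at ties are chosen so that $E_P[T_{\mu,n}(\cdot,P)]=\alpha$.

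Pomatto (2017, Theorem 3 and its proof) shows that
$$V_n=\min_{\mu\in\Delta(\Theta)}f_n(\mu),\tag{1}$$
and that $T_{\mu,n}$ is least manipulable when $\mu$ attains the minimum. We call a sequence of priors $(\mu_n)$ *asymptotically optimal* if $f_n(\mu_n)/V_n\to1$.

### 2.2 Regular Paradigms

**Definition 2** *The paradigm is* regular of dimension $d$ *if $\Theta\subseteq\mathbb R^d$ is the closure of its interior $\Theta^\circ$ and the following conditions hold.*

**(R1)** *There is a continuous, positive definite matrix function $I$ on $\Theta^\circ$ such that $\sqrt{\det I}$ is integrable. Whenever $\theta_n\to\theta\in\Theta^\circ$, there are $\mathcal F_n$-measurable vectors $Z_n$ such that, under $P_{\theta_n}$, $Z_n\Rightarrow N(0,\mathrm{Id})$ and*
$$\log\frac{P_{\theta_n+n^{-1/2}I(\theta)^{-1/2}u}(\omega^n)}{P_{\theta_n}(\omega^n)}-u\cdot Z_n+\frac{|u|^2}{2}\to0$$
*in probability, where the error is taken uniformly over $u$ in any bounded set.*

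**(R2)** *For every compact $K\subseteq\Theta^\circ$ there are $C,c>0$ with the following property. For all $n$, $\theta\in\Theta$ and $\rho>0$, some $E\in\mathcal F_n$ satisfies $P_\theta(E^c)\le Ce^{-c\rho^2}$ and*
$$P_{\theta'}(E)\le Ce^{-cn|\theta'-\theta|^2}$$
*for every $\theta'$ such that $\sqrt n|\theta'-\theta|\ge\rho$ and at least one of $\theta,\theta'$ lies in $K$.*

**(R3)** *For every $\eta>0$ there is a compact $K\subseteq\Theta^\circ$ such that*
$$\limsup_n\ n^{-d/2}\sum_{\omega^n}\ \sup_{\theta\in\Theta\setminus K}P_\theta(\omega^n)\le\eta .$$

The first condition is local asymptotic normality, with Fisher information $I$. The second says that distant parameters can be told apart, and the third that the boundary contains few distinguishable laws. No parameter restriction is needed in the two leading examples.

**Proposition 1** *Let $|X|=k\ge2$. The paradigm of all i.i.d. laws is regular of dimension $k-1$. The paradigm of all Markov laws with a given initial state is regular of dimension $k(k-1)$.*

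Let $J$ be the measure on $\Theta^\circ$ with density $\sqrt{\det I}$. The *Jeffreys prior* is $\mu_J=J/|J|$. A prior is *smooth* if it equals $\psi J$ for a function $\psi$ that is continuous and positive on $\Theta^\circ$.

### 2.3 A Gaussian Problem

Let $G_h=N(h,\mathrm{Id})$ on $\mathbb R^d$ and $G_\nu=\int G_h\,d\nu(h)$. Let $B_s$ be the ball of radius $s$ around the origin. Define $r$ and $b_d$ by
$$G_0(B_r)=\alpha,\qquad b_d=\mathrm{Vol}(B_r).$$
We write $\gamma$ for the standard normal density, and $\gamma(r)$ for its value on the boundary of $B_r$.

**Definition 3** *A measure $\nu$ on $\mathbb R^d$ is* admissible *if $\beta(G_h,G_\nu)\le1$ for all $h\in\mathbb R^d$. Let $M(L)$ be the supremum of the masses of admissible measures on $[0,L]^d$, and set*
$$\kappa_d=\lim_{L\to\infty}\frac{L^d}{M(L)}.$$

Thus $1/\kappa_d$ is the highest density that an admissible measure can have. The limit exists and lies in $(0,b_d]$; see Appendix A.1. Both $\kappa_d$ and $b_d$ depend only on $d$ and $\alpha$.

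## 3 The Value of the Optimal Test

**Theorem 1** *Let $\Lambda$ be regular of dimension $d$. Then:*

1. *$n^{d/2}V_n\to\kappa_d/|J|$; and*
2. *for every smooth prior $\mu$, $\;n^{d/2}m(T_{\mu,n})\to b_d/|J|$.*

The paradigm enters only through its dimension and its Fisher volume $|J|$. All smooth priors perform equally well, because each leads asymptotically to the chi-square test, which accepts a report if the data fall in a ball around it. A forecaster who draws his report from the Jeffreys prior passes that test with probability about $b_dn^{-d/2}/|J|$ at every interior law.

For the first part, note that by (1) the number $1/V_n$ is the largest mass of a measure $\mu$ with $f_n(\mu)\le1$. This constraint is preserved when $\mu$ is restricted to a subset. Moreover, pieces of $\mu$ that are far apart on the scale $n^{-1/2}$ barely interact. The problem therefore splits into many copies of the Gaussian problem.

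## 4 When Smooth Observers Are Optimal

By Theorem 1, the efficiency $V_n/m(T_{\mu,n})$ of a smooth observer converges to $\kappa_d/b_d$. Our main result describes this ratio.

**Theorem 2** *For every $\alpha\in(0,1)$:*

1. *$\kappa_1=b_1$;*
2. *$\kappa_d<b_d$ for every $d\ge2$; and*
3. *$\kappa_d/b_d\to1-\alpha$ as $d\to\infty$.*

**Corollary 1** *In a regular paradigm, the likelihood-ratio test against a smooth prior satisfies $m(T_{\mu,n})/V_n\to1$ if and only if $d=1$.*

**Example 1.** *(Coins and dice)* For a coin of unknown bias, $|J|=\pi$. Hence $V_n\sim2r/(\pi\sqrt n)$, which is about $1.25/\sqrt n$ when $\varepsilon=0.05$, and every smooth observer attains this value asymptotically. With three outcomes, $|J|=2\pi$ and $b_2=2\pi\log(1/\varepsilon)$. Every smooth observer now has manipulability asymptotic to $\log(1/\varepsilon)/n$, while $\lim nV_n<\log(1/\varepsilon)$.

The second part of the theorem has a short explanation. Replace the flat prior by the ripple $1+\cos(ax_1)$, with the frequency $a$ chosen so that the cosine integrates to zero over every ball of radius $r$. The chi-square test does exactly as well against the new observer as against the old one. But the observer's density now varies along the boundary of each ball, so every acceptance region can be reshaped to the tester's advantage. In dimension one the boundary consists of two points, and the same choice of $a$ makes the density equal at both.

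For the third part, think of an observer who believes in a sparse list of candidate laws. Alter the chi-square test so that a report also fails when the data fall in a slightly shrunken ball around a rival candidate. If the list is sparse enough, this rarely hurts a true expert. Now suppose that the truth is on the list. A forecaster whose guess is not close to it can pass only if the data miss the truth's own ball, an event of probability about $1-\alpha$. In high dimension one list can meet both requirements for all reports at once. The harder half of the proof shows that no observer does better.

## 5 Optimal Priors

**Theorem 3** *Let $\Lambda$ be regular of dimension $d$, and let $(\mu_n)$ be asymptotically optimal. Then $\mu_n$ converges weakly to $\mu_J$, and*
$$\liminf_n\ \|Q_{\mu_n}-Q_{\mu_J}\|_n\ \ge\ \gamma(r)\,(b_d-\kappa_d).$$

The theorem applies in particular to the exact minimizers in (1). An optimal observer gives each fixed open ball of parameters its Jeffreys weight in the limit. Yet for $d\ge2$ the lower bound is positive. The $n$ observations available to the tester are then enough to distinguish, with an advantage that does not vanish, data generated by an optimal observer from data generated by the Jeffreys observer.

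## 6 Discussion

The limits are taken in order: first $n\to\infty$, and then $d\to\infty$, with $\varepsilon$ fixed. We make no claim about paradigms whose dimension grows with the sample. The factor in Theorem 2 compares passing probabilities at a common sample size. The corresponding ratio of sample sizes is $(\kappa_d/b_d)^{2/d}$.

For a given $d\ge2$ we have not found $\kappa_d$ in closed form. Definition 3 resembles a packing problem, and it would be interesting to know whether lattices solve it in low dimension.

## A Appendix

### A.1 Preliminaries

We write $Z$ for a standard normal vector in $\mathbb R^d$, and $g_\nu$ for the density of $G_\nu$. We often drop the subscript from $b_d$ and $\kappa_d$. Constants $C,c$ may change from line to line.

**Lemma 1** *Let $P$ be a probability and $Q$ a finite measure. Let $R$ be the $P$-density of the absolutely continuous part of $Q$. Then*
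$$\beta(P,Q)=\max_{\lambda\ge0}\ \{E_P\min(\lambda,R)-\lambda(1-\alpha)\}.$$
*The maximum is attained at the Neyman-Pearson threshold, which is at most $|Q|/(1-\alpha)$.*

**Proof.** If $E_P\phi\ge\alpha$, then
$$\int\phi\,dQ\ge E_P[\phi R+\lambda(1-\phi)]-\lambda(1-\alpha)\ge E_P\min(\lambda,R)-\lambda(1-\alpha).$$
Equality holds for the Neyman-Pearson test and its threshold $\lambda$. Since $P(R\ge\lambda)\ge1-\alpha$, Markov's inequality bounds $\lambda$. ■

**Lemma 2** *Let $(P_s)_{s\in S}$ have densities $p_s$, let $p^*=\sup_sp_s$, and suppose $W=\int p^*<\infty$. If a finite measure $\mu$ on $S$ satisfies $\beta(P_s,Q_\mu)\le1$ for all $s\in S$, then $|\mu|\le4W/\alpha^2$.*

**Proof.** Assume $\mu\ne0$. Let $A$ be the set on which the density of $Q_\mu$ is below $\alpha|\mu|p^*/(2W)$. Then $Q_\mu(A)\le\alpha|\mu|/2$, so $P_s(A)\le\alpha/2$ for some $s$. If $\int\phi\,dP_s\ge\alpha$, then
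$$\int\phi\,dQ_\mu\ge\frac{\alpha|\mu|}{2W}\int_{A^c}\phi\,dP_s\ge\frac{\alpha^2|\mu|}{4W}.\qquad■$$

For Gaussian shifts in $[0,L]^d$ we have $W=(1+L/\sqrt{2\pi})^d$. Restrictions and translates of admissible measures are admissible, so $M(L')\le\lceil L'/L\rceil^dM(L)$. Therefore $M(L)/L^d$ converges to its infimum. Lebesgue measure divided by $b$ is admissible. Hence $0<\kappa\le b$, and
$$L^d/\kappa\le M(L)\le C(1+L)^d.\tag{2}$$
Restricting to large cubes also gives the following rule:
$$\text{if $\nu$ is periodic with mean density one, then }\ \kappa\le\sup_h\beta(G_h,G_\nu).\tag{3}$$

For $t\in\Theta^\circ$, define $\iota_{n,t}(u)=t+n^{-1/2}I(t)^{-1/2}u$ and the *cell* $C_n(t)=\iota_{n,t}([0,L]^d)$.

**Lemma 3** *Let $t_n\to\theta\in\Theta^\circ$ and $h_n\to h$, and let $\nu_n\to\nu$ weakly as finite measures on $[0,L]^d$. Put $\theta_n=\iota_{n,t_n}(h_n)$, and let $\mu_n$ be the image of $\nu_n$ under $\iota_{n,t_n}$. Then $\beta_n(P_{\theta_n},Q_{\mu_n})\to\beta(G_h,G_\nu)$.*

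**Proof.** By (R1), the law of $Q_{\mu_n}(\omega^n)/P_{\theta_n}(\omega^n)$ under $P_{\theta_n}$ converges to that of
$$\int e^{(u-h)\cdot Z-|u-h|^2/2}\,d\nu(u)=\frac{g_\nu(h+Z)}{\gamma(Z)}.$$
The objective functions in Lemma 1 therefore converge pointwise. They are 1-Lipschitz in $\lambda$ and have maximizers in a common bounded interval, so their maxima converge. ■

**Lemma 4** *Let $\mu=\psi J$ be smooth, let $\theta_n\to\theta\in\Theta^\circ$, and let $\lambda_n$ be the threshold of $T_{\mu,n}$ for the report $P_{\theta_n}$. Under $P_{\theta_n}$,*
$$n^{d/2}\frac{Q_\mu(\omega^n)}{P_{\theta_n}(\omega^n)}-\frac{\psi(\theta)}{\gamma(Z_n)}\to0\quad\text{in probability.}\tag{4}$$
*Moreover $n^{d/2}\lambda_n\to\psi(\theta)/\gamma(r)$. If $\sqrt n\,I(\theta)^{1/2}(\theta_n'-\theta_n)\to u$, then*
$$E_{P_{\theta'_n}}[T_{\mu,n}(\cdot,P_{\theta_n})]\to G_u(B_r).\tag{5}$$

**Proof.** Split $\mu$ according to whether $\sqrt n|\theta'-\theta_n|<\rho$. By (R1), the near part contributes to the first term of (4) the amount
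$$\psi(\theta)\int_{I(\theta)^{1/2}B_\rho}e^{u\cdot Z_n-|u|^2/2}\,du+o_P(1).$$
The same integral over all of $\mathbb R^d$ is $1/\gamma(Z_n)$.

Take $E$ from (R2), for a compact neighborhood of $\theta$. On $E$, the far part has $P_{\theta_n}$-expectation at most
$$n^{d/2}\int_{\sqrt n|\theta'-\theta_n|\ge\rho}Ce^{-cn|\theta'-\theta_n|^2}\,d\mu(\theta').\tag{6}$$
Since $\mu$ has a bounded density near $\theta$, the limit superior of (6) vanishes as $\rho\to\infty$. So does $Ce^{-c\rho^2}$, which bounds $P_{\theta_n}(E^c)$. This proves (4).

The variable $\psi(\theta)/\gamma(Z)$ is a continuous, strictly increasing function of $|Z|$. Hence the $\alpha$-quantiles converge as stated, and $T_{\mu,n}(\cdot,P_{\theta_n})-1\{|Z_n|\le r\}\to0$ in probability. By (R1) and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the laws $P_{\theta_n'}$ are contiguous to $P_{\theta_n}$ on $\mathcal F_n$, and $Z_n\Rightarrow G_u$ under them. This gives (5). ■

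We will use the identities
$$\int G_u(B_r)\,du=b,\qquad E\min\Big(1,\frac{\gamma(r)}{\gamma(Z)}\Big)=1-\alpha+\gamma(r)b.\tag{7}$$

### A.2 Proofs of Theorems 1 and 3

**Lemma 5** *If $\mu_n$ are finite measures with $f_n(\mu_n)\le1$, then $\limsup n^{-d/2}\mu_n(S)\le J(S)/\kappa$ for every closed $S\subseteq\Theta$.*

**Proof.** By (R3) and Lemma 2, $\limsup n^{-d/2}\mu_n(\Theta\setminus K)$ is arbitrarily small for a suitable compact $K\subseteq\Theta^\circ$. So we may assume $S\subseteq\Theta^\circ$. Fix $L$ and a compact neighborhood $S'\subseteq\Theta^\circ$ of $S$. We claim that
$$\limsup_n\ \sup_{t\in S'}\mu_n(C_n(t))\le M(L).$$
Otherwise, along a subsequence, there are convergent $t_n\in S'$ with $\mu_n(C_n(t_n))\ge M'>M(L)$. Restrict $\mu_n$ to this cell, scale it down to mass $M'$, and pull it back to $[0,L]^d$. By Lemma 3, any weak limit is admissible. It has mass $M'$, a contradiction.

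Let $\delta>0$. Since $I$ is uniformly continuous on $S'$, for large $n$ and all $\theta\in S$ the set $\{t\in S':\theta\in C_n(t)\}$ contains $\theta-n^{-1/2}I(\theta)^{-1/2}[\delta,L-\delta]^d$. Its $J$-measure is therefore at least $(1-o(1))L^dn^{-d/2}$, uniformly in $\theta\in S$. By Fubini's theorem,
$$(1-o(1))L^dn^{-d/2}\mu_n(S)\le\int_{S'}\mu_n(C_n(t))\,dJ(t)\le(M(L)+o(1))J(S').$$
Let $L\to\infty$ and shrink $S'$ to $S$. ■

**Proof of Theorem 1, part 1.** By (1) and homogeneity, $1/V_n$ is the largest mass of a measure with $f_n\le1$. Lemma 5 with $S=\Theta$ gives $\liminf n^{d/2}V_n\ge\kappa/|J|$.

For the converse, fix $\delta>0$ and a finite union of closed cubes $K\subseteq\Theta^\circ$ with $J(K)>|J|-\delta$. Fix a large $L$. By (2) there is an admissible $\nu$ on $[0,L]^d$ with $|\nu|\ge(1-\delta)L^d/\kappa$.

Choose finitely many disjoint closed cubes $S_j$ in the interior of $K$, with centers $s_j$, such that $\sum_jJ(S_j)>|J|-\delta$. Take them so small that
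$$\|I(s_j)^{1/2}I(t)^{-1/2}-\mathrm{Id}\|\le\frac1{L\sqrt d}\ \text{ for }t\in S_j,\qquad\sqrt{\det I(s_j)}\,\mathrm{Vol}(S_j)\ge(1-\delta)J(S_j).$$
Call $t\in S_j$ a *site* if it belongs to the lattice $n^{-1/2}(L+\sqrt L+2)I(s_j)^{-1/2}\mathbb Z^d$. Let $\mu_n$ be the sum, over all sites $t$, of the images of $\nu$ under $\iota_{n,t}$. Counting sites gives
$$\liminf_n\ n^{-d/2}|\mu_n|\ge(1-\delta)^2\,\frac{|J|-\delta}{\kappa}\Big(\frac{L}{L+\sqrt L+2}\Big)^d.\tag{8}$$

In the coordinates $\sqrt nI(s_j)^{1/2}\theta$, the cells at the sites of $S_j$ are at least $\sqrt L$ apart. So for large $n$ all cells lie in $K$ and are at least $2\rho/\sqrt n$ apart, where $\rho=c_K\sqrt L$ and $c_K>0$ depends only on $K$.

Take any sequence $\theta_n\in\Theta$, and let $E$ be given by (R2) for $K$, $\theta_n$ and $\rho$. At most one cell is at distance less than $\rho/\sqrt n$ from $\theta_n$; call it *near*. By a volume comparison, at most $(j+2)^d$ cells come within $(j+1)\rho/\sqrt n$ of $\theta_n$. Hence the cells that are not near contribute to $Q_{\mu_n}(E)$ at most
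$$e_L=M(L)\sum_{j\ge1}(j+2)^dCe^{-cj^2\rho^2}.$$
Put $s_L=Ce^{-c\rho^2}/(1-\alpha)$, so that $P_{\theta_n}(E^c)\le s_L(1-\alpha)$. By (2), both $e_L$ and $s_LM(L)$ vanish as $L\to\infty$. In particular we may assume $s_L\le1$.

If there is no near cell, the function $1_E$ shows that $\beta_n(P_{\theta_n},Q_{\mu_n})\le e_L$. If there is one, let $Q'$ be its part of $Q_{\mu_n}$. Passing to a subsequence, Lemma 3 provides $\phi$ with $E_{P_{\theta_n}}\phi\ge\alpha$ and $\int\phi\,dQ'\le1+o(1)$. The function $\phi'=(\phi+s_L(1-\phi))1_E$ satisfies
$$E_{P_{\theta_n}}\phi'\ge\alpha,\qquad\int\phi'\,dQ_{\mu_n}\le1+o(1)+s_LM(L)+e_L .$$
Thus $\limsup f_n(\mu_n)\le1+s_LM(L)+e_L$. Since $V_n\le f_n(\mu_n)/|\mu_n|$, the result follows from (8) on letting $L\to\infty$ and then $\delta\to0$. ■

**Proof of Theorem 1, part 2.** Write $T=T_{\mu,n}$.

*Lower bound.* Let $\theta'_n\to\theta\in\Theta^\circ$ be the true parameters, and let the forecaster draw his report from $\mu_J$. Parametrize the report as $\theta'_n-n^{-1/2}I(\theta)^{-1/2}u$. By (5), (7) and Fatou's lemma, his passing probability is at least $(b/|J|-o(1))n^{-d/2}$. The sequence was arbitrary, so this bound holds uniformly over true parameters in any compact $K\subseteq\Theta^\circ$.

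Choose $K$ as in (R3), and let $S$ be the closure of $\Theta\setminus K$. The test $T$ passes the truth on the paradigm indexed by $S$. By (1) and Lemma 2, for large $n$ the value of that paradigm is at least $\alpha^2n^{-d/2}/(8\eta)$. So some strategy $\zeta_n$ guarantees $\alpha^2n^{-d/2}/(16\eta)$ against every law indexed by $S$.

Given $\delta>0$, take $\eta$ so small that $\delta\alpha^2/(16\eta)\ge b/|J|$. The strategy that uses $\mu_J$ with probability $1-\delta$ and $\zeta_n$ with probability $\delta$ shows that $\liminf n^{d/2}m(T)\ge(1-\delta)b/|J|$.

*Upper bound.* Let $\sigma$ be $\mu_J$ conditioned on a compact $K\subseteq\Theta^\circ$ with $J(K)>0$. Averaging the true law over $\sigma$ gives
$$m(T)\le\sup_\theta E_{Q_\sigma}[T(\cdot,P_\theta)].$$
Consider reports $\theta_n\to\theta\in\Theta$, with thresholds $\lambda_n$, and take $E$ from (R2). Since $\sigma\le C\mu$, and $T$ vanishes where $Q_\mu>\lambda_nP_{\theta_n}$,
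$$E_{Q_\sigma}[T(\cdot,P_{\theta_n})1_{E^c}]\le C\lambda_ne^{-c\rho^2}.\tag{9}$$

If $\theta\notin K$, take $\rho=\sqrt n\,\mathrm{dist}(\theta,K)/2$. Lemma 1 gives $\lambda_n\le1/(1-\alpha)$, so both (9) and $Q_\sigma(E)$ are exponentially small in $n$.

If $\theta\in K$, keep $\rho$ fixed. By Lemma 4, (9) is at most $Cn^{-d/2}e^{-c\rho^2}$. On $E$, the true parameters with $\sqrt n|\theta'-\theta_n|\ge\rho$ contribute at most $Cn^{-d/2}$ times (6). The remaining parameters contribute at most $(b/J(K)+o(1))n^{-d/2}$, by (5), (7) and dominated convergence.

Letting $\rho\to\infty$ gives $\limsup n^{d/2}m(T)\le b/J(K)$. Finally let $K$ increase to $\Theta^\circ$. ■

**Proof of Theorem 3.** By Theorem 1, $n^{d/2}f_n(\mu_n)\to\kappa/|J|$. Lemma 5, applied to $\mu_n/f_n(\mu_n)$, gives $\limsup\mu_n(S)\le\mu_J(S)$ for every closed $S$. This is weak convergence.

Write $Q=Q_{\mu_n}$, $Q'=Q_{\mu_J}$ and $\lambda=n^{-d/2}/(|J|\gamma(r))$. At every history of length $n$ with $Q'>0$,
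$$\min(\lambda P_\theta,Q)\ge\min(\lambda P_\theta,Q')-\lambda P_\theta\,(1-Q/Q')^+ .$$
Sum over histories and integrate against $\mu_J(d\theta)$. The last term becomes $\lambda\|Q-Q'\|_n$. By Lemma 1,
$$\frac{f_n(\mu_n)}{\lambda}\ge\int E_{P_\theta}\min\Big(1,\frac{Q'(\omega^n)}{\lambda P_\theta(\omega^n)}\Big)d\mu_J(\theta)-(1-\alpha)-\|Q-Q'\|_n .$$
The left side tends to $\gamma(r)\kappa$. By (4) and (7), the integral tends to $1-\alpha+\gamma(r)b$. ■

### A.3 Proof of Theorem 2

**Part 1.** Let $\nu\ne0$ be admissible on $[0,L]$, and let $F(h)=G_\nu([h-r,h+r])$. This function attains its maximum at some $h^*$, where $g_\nu(h^*-r)=g_\nu(h^*+r)$.

The ratio $g_\nu(x)/\gamma(x-h^*)$ is a mixture of exponentials, hence convex. It takes the same value at the two points $h^*\pm r$. So it is at most this value between them and at least this value elsewhere. By the Neyman-Pearson lemma, $F(h^*)=\beta(G_{h^*},G_\nu)\le1$. Therefore, for every $s>0$,
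$$L+2s\ge\int_{-s}^{L+s}F(h)\,dh\ge|\nu|\int_{-s}^sG_u(B_r)\,du .$$
Let $L\to\infty$ and then $s\to\infty$. By (7), $\kappa_1\ge b_1$. ■

**Part 2.** Choose $a>0$ such that $ar$ is a zero of the Bessel function of order $d/2$. Then $\int_{B_r}\cos(ax_1)\,dx=0$. Let $\nu$ have density $1+\cos(ax_1)$, so that $g_\nu(x)=1+e^{-a^2/2}\cos(ax_1)$. For every $h$,
$$G_\nu(h+B_r)=b+e^{-a^2/2}\cos(ah_1)\int_{B_r}\cos(ax_1)\,dx=b .$$

Since $d\ge2$, the coordinate $x_1$ ranges over an interval on the boundary of $h+B_r$. So there are boundary points $x',x''$ with $g_\nu(x')>g_\nu(x'')$, while the density of $G_h$ is equal at the two. Remove from the ball a small set near $x'$, and add a small set outside the ball near $x''$ of slightly larger $G_h$-probability. This gives a set $A$ with $G_h(A)>\alpha$ and $G_\nu(A)<b$.

The same set serves for all points in a neighborhood of $h$. The quantity $\beta(G_h,G_\nu)$ depends only on $h_1$ modulo $2\pi/a$. By compactness its supremum is less than $b$, and (3) applies. ■

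In the rest of this section $d\to\infty$, and constants depend only on $\alpha$. The variable $|Z|^2/2$ has the Gamma distribution with shape $d/2$, and $r^2=d+O(\sqrt d)$. By Stirling's formula its density is $O(d^{-1/2})$ everywhere, and is of exact order $d^{-1/2}$ within distance $\sqrt d$ of $r^2/2$. At $r^2/2$ the density equals $\gamma(r)bd/r^2$. Hence
$$\gamma(r)b\asymp d^{-1/2},\qquad G_0(B_s)\to\alpha\ \text{ whenever }s^2=r^2+o(\sqrt d).\tag{10}$$

**Part 3, upper bound.** Let $N=\lceil d^{d+3}/b\rceil$ and $w=d^d/N$. Since $b\le d^d$ for large $d$, we have $w\sim bd^{-3}$. Define two radii by
$$G_0(B_{r_+})=\alpha+1/d,\qquad\mathrm{Vol}(B_{r_-})=wd^{-4}.$$
Then $r_+^2=r^2+O(d^{-1/2})$, so $\mathrm{Vol}(B_{r_+})\sim b$. Also $r_-^2=r^2-O(\log d)$, so $G_0(B_{r_-})\to\alpha$. Both radii are less than $d/2$.

Draw $c_1,\dots,c_N$ independently and uniformly from $[0,d)^d$. Let $\nu$ put mass $w$ at each point $c_i+z$ with $z\in d\,\mathbb Z^d$. This measure is periodic with mean density one. Let $O_i=c_i+d\,\mathbb Z^d+B_{r_-}$. For a fixed $h$, define
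$$u_i=\min\{1,d^4G_h(O_i)\},\qquad F_i=\sum_{z\in d\,\mathbb Z^d}G_{c_i+z}\big((h+B_{r_+})\setminus(c_i+z+B_{r_-})\big).$$
We have $F_i\le1$, because the translates of $h+B_{r_+}$ by $d\,\mathbb Z^d$ are disjoint. By Fubini's theorem,
$$\sum_iEu_i\le\frac{d^4\,\mathrm{Vol}(B_{r_-})}w=1,\qquad\sum_iEF_i=\frac{\mathrm{Vol}(B_{r_+})(1-G_0(B_{r_-}))}w=(1-\alpha+o(1))d^3 .$$

By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with mean $v$ exceeds $v+d\sqrt{2v}+d^2$ with probability at most $e^{-d^2}$. The grid $d^{-2}\mathbb Z^d\cap[0,d)^d$ has $d^{3d}$ points. So for large $d$ there is a realization in which, at every grid point $h$,
$$\sum_iu_i\le2d^2,\qquad\sum_iF_i\le(1-\alpha+o(1))d^3 .$$

For such a point, let $A=(h+B_{r_+})\setminus\bigcup_{i:u_i<1}O_i$. Then
$$G_h(A)\ge\alpha+d^{-1}-2d^{-2}\ge\alpha+d^{-3/2}.$$
An index with $u_i<1$ contributes at most $wF_i$ to $G_\nu(A)$. Each of the other indices, of which there are at most $2d^2$, contributes at most $w$. Hence $G_\nu(A)\le(1-\alpha+o(1))b$.

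Modulo periods, every $h'$ lies within $d^{-3/2}$ of a grid point $h$, and $|G_{h'}(A)-G_h(A)|\le|h'-h|$. Thus $\sup_{h'}\beta(G_{h'},G_\nu)\le(1-\alpha+o(1))b$, and (3) applies. ■

The lower bound rests on the next lemma. It says that, at distance $s$ from a typical point of $\nu$, the observer's density is at least $\Pr(|Z|>s)$ times the average density, in harmonic mean.

**Lemma 6** *Fix $d$, $\bar s>0$ and $\eta>0$. For all large $L$ the following holds. Let $\nu\neq0$ be a finite measure on $[0,L]^d$, let $c\sim\nu/|\nu|$, and let $e$ be independent of $c$ and uniform on the unit sphere. Then, for $0<s\le\bar s$,*
$$E\Big[\frac{|\nu|L^{-d}}{g_\nu(c+se)}\Big]\le\frac{1+\eta}{\Pr(|Z|>s)} .$$

**Proof.** Let $f$ be the law of $c+se$, and let $\gamma_t$ be the density of $N(0,t\,\mathrm{Id})$. Let $\tau$ be the time at which a standard Brownian motion first hits the sphere of radius $s$. The hitting point is uniform and independent of $\tau$, and $\Pr(\tau<1)\ge\Pr(|Z|>s)$. The strong Markov property gives
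$$\frac{g_\nu(x)}{|\nu|}\ge\Pr(\tau<1)\ E\big[(\gamma_{1-\tau}*f)(x)\mid\tau<1\big].$$
By Jensen's inequality it suffices to prove that $\int(\gamma_t*f)^{-1}df\le(1+\eta)L^d$ for all $t\in(0,1]$.

Let $f'=\gamma_{t/2}*f$ and $A=[-\bar s-\sqrt L,\,L+\bar s+\sqrt L]^d$. For $x$ in the support of $f$, the Cauchy-Schwarz inequality gives
$$\Pr(|Z|\le\sqrt L)^2\le\Big(\int_A\gamma_{t/2}(x-y)\,dy\Big)^2\le(\gamma_t*f)(x)\int_A\frac{\gamma_{t/2}(x-y)}{f'(y)}\,dy .$$
Divide by $(\gamma_t*f)(x)$ and integrate against $f$. The right side becomes $\mathrm{Vol}(A)$, which is $(1+o(1))L^d$ as $L\to\infty$. ■

**Part 3, lower bound.** Fix a large $d$. Define $\bar s$ by $\Pr(|Z|>\bar s)=d^{-2}$, and let $L$ be large enough for Lemma 6 with $\eta=1/d$. Let $\nu\ne0$ be admissible on $[0,L]^d$, and put $a=(1-\alpha)|\nu|L^{-d}$. We show that $ab\le1+o(1)$, uniformly in such $L$ and $\nu$. This implies $\kappa\ge(1-\alpha-o(1))b$.

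*Step 1: a randomized report.* Let $c\sim\nu/|\nu|$ and standard normal vectors $W,Z$ be independent. Put
$$t=d^{-3/4},\qquad h=c+\sqrt t\,W,\qquad U=Z+\sqrt t\,W,$$
so that $h+Z=c+U$. Define
$$D=\log\frac{g_\nu(c+U)}a,\qquad Y=\frac{|Z|^2-r^2}2,\qquad H(y)=\min(1,e^y).$$
Apply Lemma 1 to $G_h$ with $\lambda=a/\gamma(r)$, and average over $h$. Admissibility gives $1\ge\lambda\,[EH(Y+D)-(1-\alpha)]$. By (7), this reads
$$\frac1{ab}\ge1+\frac{EH(Y+D)-EH(Y)}{\gamma(r)b}.$$
In view of (10), it remains to prove
$$EH(Y+D)-EH(Y)\ge-o(d^{-1/2}).\tag{11}$$

*Step 2: bounds on $D$.* The direction of $U$ is uniform and independent of $(c,|U|)$. By Lemma 6,
$$E\big[e^{-D}\mid|U|=s\big]\le\frac{(1+1/d)(1-\alpha)}{\Pr(|Z|>s)}\qquad(s\le\bar s).\tag{12}$$
Let $\ell=3\log d$. Markov's inequality gives $\Pr(D<-\ell,\ |U|\le\bar s)\le2/d$. The likelihood ratio of $U$ with respect to $Z$ has second moment $(1-t^2)^{-d/2}$, which tends to one. So the Cauchy-Schwarz inequality gives $\Pr(|U|>\bar s)=O(1/d)$. Thus $\Pr(D<-\ell)=O(1/d)$.

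*Step 3: extracting independent noise from $Y$.* The vector $U'=W-\sqrt t\,Z$ is independent of $(c,U)$ and has law $N(0,(1+t)\mathrm{Id})$. Also $Z=(U-\sqrt t\,U')/(1+t)$. The variable $\xi=-U\cdot U'/(|U|\sqrt{1+t})$ is standard normal and independent of $(c,U)$, and
$$\frac{|Z|^2}2=\frac{|U|^2}{2(1+t)^2}+\frac{\sqrt t\,|U|}{(1+t)^{3/2}}\,\xi+\frac{t|U'|^2}{2(1+t)^2}.$$
Define
$$Y_0=\frac{|U|^2}{2(1+t)^2}+\frac{td}{2(1+t)}-\frac{r^2}2,\qquad\sigma=\frac{\sqrt{td}}{1+t}\sim d^{1/8}.$$
Outside an event of probability $O(1/d)$, both $|\xi|$ and $\big||U|-\sqrt{(1+t)d}\big|$ are $O(\sqrt{\log d})$, and $|U'|^2=(1+t)d+O(\sqrt{d\log d})$. In that case
$$|Y-Y_0-\sigma\xi|\le C\big(\sqrt t\log d+t\sqrt{d\log d}\big)\le\delta:=d^{-1/5}.$$

Let $\Delta=\max\{-\ell,\min\{D,\ell\}\}-2\delta$ and $\tilde H(y)=EH(y+\delta+\sigma\xi)$. The function $H$ is increasing and bounded, and $\xi$ is independent of $(Y_0,\Delta)$. Together with Step 2, this gives
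$$EH(Y+D)-EH(Y)\ge E\big[\tilde H(Y_0+\Delta)-\tilde H(Y_0)\big]-O(1/d).\tag{13}$$

*Step 4: linearization.* The derivative $\tilde H'$ is a probability density with second moment $O(\sigma^2)$, and $\int|\tilde H''|\le1/\sigma$. The density of $Y_0$ is $O(d^{-1/2})$. Since $|\Delta|\le\ell+1$,
$$|\tilde H(Y_0+\Delta)-\tilde H(Y_0)-\Delta\tilde H'(Y_0)|\le(\ell+1)\int_{-\ell-1}^{\ell+1}|\tilde H''(Y_0+y)|\,dy .$$
The expectation of the right side is $O(\ell^2d^{-1/2}/\sigma)=o(d^{-1/2})$.

It remains to bound $E[\Delta\tilde H'(Y_0)]$ from below. By Chebyshev's inequality for the density $\tilde H'$, the event $|Y_0|>d^{1/4}$ contributes at most $C\ell\,d^{-1/2}\cdot\sigma^2d^{-1/2}=o(d^{-1/2})$ in absolute value.

On the event $|Y_0|\le d^{1/4}$ we have $|U|^2=r^2+O(d^{1/4})$. Then (10) shows that $|U|\le\bar s$, and (12) gives $E[e^{-D}\mid|U|]\le1+o(1)$ uniformly. Because $\min\{D,\ell\}\ge1-e^{-D}-e^{-\ell}$, it follows that $E[\Delta\mid|U|]\ge-o(1)$ on this event. Finally, $Y_0$ is a function of $|U|$, and $E\tilde H'(Y_0)=O(d^{-1/2})$.

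Hence $E[\Delta\tilde H'(Y_0)]\ge-o(d^{-1/2})$. With (13), this proves (11). ■

Corollary 1 follows from Theorems 1 and 2.

### A.4 Proof of Proposition 1

Consider first the Markov paradigm, with state $x_0$ at time zero. The parameter is the transition matrix $(\theta_{xy})$, with one entry of each row omitted. Let $N_{xy}$ be the number of transitions from $x$ to $y$ up to time $n$, and let $N_x=\sum_yN_{xy}$. The i.i.d. paradigm has a single row, with $N_x=n$. The arguments below cover it, with the one change indicated.

**(R1).** The log-likelihood is $\sum N_{xy}\log\theta_{xy}$. Let $\theta_n\to\theta\in\Theta^\circ$, and let $\pi_\theta$ be the stationary distribution. Under $P_{\theta_n}$, $N_{xy}/n\to\pi_\theta(x)\theta_{xy}$ in probability. A second-order Taylor expansion and the martingale central limit theorem give (R1). The matrix $I(\theta)$ is block diagonal, and its block for $x$ is $\pi_\theta(x)$ times the multinomial information of row $x$. Hence $\sqrt{\det I}\le\prod_{x,y}\theta_{xy}^{-1/2}$, which is integrable.

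**(R2).** Suppose that all transition probabilities are at least $\eta>0$ on $K$. Let
$$D_\theta=\max_{x,y}|N_{xy}-N_x\theta_{xy}|,\qquad F=\{N_x\ge\eta n/2\text{ for all }x\}.$$
By Azuma's inequality, $P_\theta(D_\theta\ge s\sqrt n)\le2k^2e^{-s^2/2}$ for all $\theta$, and $P_\theta(F^c)\le Ce^{-cn}$ for $\theta\in K$. On $F$ we have $D_\theta+D_{\theta'}\ge2c_0n|\theta-\theta'|$, where $c_0=\eta/(4\sqrt d)$.

If $\rho>\sqrt n\,\mathrm{diam}\,\Theta$, take $E=\Omega$. Otherwise take $E=\{D_\theta\le c_0\rho\sqrt n\}$, intersected with $F$ when $\theta\in K$. Then $P_\theta(E^c)\le Ce^{-c\rho^2}$. If $\sqrt n|\theta-\theta'|\ge\rho$, then $D_{\theta'}\ge c_0n|\theta-\theta'|$ on $E\cap F$. The set $E\setminus F$ is empty when $\theta\in K$, and has $P_{\theta'}$-probability at most $Ce^{-cn}$ when $\theta'\in K$. Since $\Theta$ is bounded, (R2) follows.

**(R3).** Let $v$ be the last state of a history. The last exits from the visited states $x\ne v$ form a tree directed toward $v$. Join each unvisited state directly to $v$, and call the resulting spanning tree $\tau$. Group the histories by their counts, $v$ and $\tau$. The *weight* of a group is the sum of $\sup_\theta P_\theta(\omega^n)$ over its histories.

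A history is determined by the lists of successive exits from each state. By Stirling's formula, the maximized likelihoods of all lists with counts $(N_{xy})_y$ sum to at most $C(N_x+1)^{1/2}\prod_y(N_{xy}+1)^{-1/2}$. If $x\neq v$ is visited, the fraction of these lists that end in $\tau(x)$ is
$$\frac{N_{x\tau(x)}}{N_x}\le\Big(\frac{N_{x\tau(x)}+1}{N_x+1}\Big)^{1/2}.$$
For unvisited $x$ the right side equals one. So the weight of a group is at most $Cn^{1/2}\prod_{e\notin\tau}(N_e+1)^{-1/2}$.

Let $\delta_\tau(x)$ be the distance from $x$ to $v$ in $\tau$. Telescoping along the history gives
$$\sum_{x,y}\big(1+\delta_\tau(y)-\delta_\tau(x)\big)N_{xy}=n-\delta_\tau(x_0).$$
The coefficients vanish on $\tau$ and are at most $k$. So some edge $e_0\notin\tau$ has a positive coefficient and $N_{e_0}\ge(n-k)/k^3$. For large $n$ the weight is therefore at most
$$C\prod_{e\notin\tau\cup\{e_0\}}(N_e+1)^{-1/2}.\tag{14}$$
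The $d$ counts in this product determine $N_{e_0}$ through the telescoping identity. They then determine the counts on $\tau$, by conservation of flow. In the i.i.d. case, group by counts alone, take $\tau$ empty, and let $e_0$ be the most frequent outcome. Then (14) holds again.

It follows that the $3/2$-th powers of all the weights sum to at most
$$C\Big(\sum_{j\le n}(j+1)^{-3/4}\Big)^d\le Cn^{d/4}.$$
For a given $v$, the count vectors lie in an affine space of dimension $d$ on which no coordinate is constant. So, for $\delta>0$ and $n\ge1/\delta$, at most $C\delta n^d$ groups have some count at most $\delta n$. By Hölder's inequality their total weight is at most $C\delta^{1/3}n^{d/2}$.

Let $K=\{\theta:\theta_{xy}\ge\delta/2\text{ for all }x,y\}$. If all counts of a history exceed $\delta n$ and $\theta\notin K$, Pinsker's inequality shows that $P_\theta(\omega^n)$ is at most $e^{-\delta^3n/2}$ times the maximized likelihood. There are polynomially many groups, each of weight at most one, so these histories contribute $o(1)$. Taking $\delta$ small proves (R3). ■
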